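# A SHORT PROOF OF CONSISTENCY FOR DENSE DEFORMABLE TEMPLATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allassonnière, Amit and Trouvé showed that in their Bayesian deformable template model with bounded prototypes, the maximum a posteriori estimator approaches the set of best fitting parameters, even if the model is wrong. We give a short proof of this theorem. Its core is one compactness lemma, proved by two applications of Fatou's lemma, which gives both the existence of a best fit and the convergence of the estimator. No volume estimate for neighborhoods, integrable envelope over the whole parameter space, grouping of observations or compactification is needed. The convergence is almost sure. The data need only have a density and a second moment, and the baseline image may tend to infinity at any rate.

## 1. Introduction

A deformable template model describes a class of images by a prototype, a random deformation and additive noise. In [1] Allassonnière, Amit and Trouvé proposed to learn the prototype, the covariance of the deformations and the noise variance together, by maximum a posteriori (MAP) estimation. Their main result, Theorem 3 of that paper, is the consistency of this estimator for bounded prototypes when the data need not follow the model. Consistency theorems for related hierarchical models were later obtained in [3] and [9].

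The difficulty is that the likelihood is unbounded as the noise variance tends to zero. In [1] it is handled within the method of Wald [13], which calls for an integrable bound on the supremum of the log-likelihood over the parameters. One image may be fitted exactly by a suitable template, so the observations are grouped in blocks, a device going back to [8]. The supremum for a block has a logarithmic singularity along a set of lower dimension. This singularity is integrated by estimating volumes of neighborhoods and summing over a lattice, which is where a bounded density with exponential tails is used. The proof ends with a study of the boundary of a compactified parameter space, a finite covering and a law of large numbers for blocks.

We avoid these steps by averaging over the data *before* optimizing over the template. Along any sequence of parameters we may suppose that the templates converge, so only the deformations of one limiting template matter. They form a closed set of measure zero, and the mean squared distance from the data to this set is therefore positive. The average log-likelihood is then eventually at most

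$$-\frac N2\log(2\pi\sigma^2)-\frac{c}{2\sigma^2},\qquad c>0,$$

where $N$ is the number of pixels. This keeps the variance $\sigma^2$ away from zero, and there is no singularity left to integrate.

The ingredients have precedents. Bounding the likelihood through the distance to the deformed templates, and showing that it vanishes for large covariances, are ideas of [1]. Confining a common variance as a first step is familiar for normal mixtures; see [2, Lemma 3.1]. Deducing consistency from the stability of maximizers under convergence of the data distribution is the approach of [6] and [5]. Fatou's lemma for weakly converging measures is treated in [12] and [7]. Our contribution is to combine these so that the integrability estimates of [1] become unnecessary. No result of [1] is used.

Section 2 recalls the model, section 3 states the theorem and section 4 comments on the argument. The proof is in Appendix A. Appendix B, on which the proof does not depend, shows that a regularity condition left implicit in [1] cannot be reduced to continuity.

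## 2. The observation model

Images are vectors indexed by a finite grid $\Lambda$, whose pixels have locations $x_s\in\mathbb R^2$. We write $N=\dim_y=|\Lambda|$.

### 2.1. The template model

Given a kernel $K_p$, landmarks $p_1,\dots,p_{k_p}$ and a baseline image $I_b:\mathbb R^2\to\mathbb R$, the template with coefficients $\alpha\in\mathbb R^{k_p}$ is

$$I_\alpha=I_b+\sum_{k=1}^{k_p}\alpha(k)K_p(\cdot,p_k).$$

We take the functions $K_p(\cdot,p_k)$ to be bounded and locally Lipschitz, and $I_b$ to be locally Lipschitz. This is less regularity than is used in [1]. There the kernels are smooth and vanish at infinity, and the proof of Lemma 3 takes the deformed template, baseline included, to be smooth with bounded differential.

### 2.2. The deformation model

Let $d=\dim_\beta=2k_g$. Given a kernel $K_g$ and landmarks $g_1,\dots,g_{k_g}$, a vector $\beta\in(\mathbb R^2)^{k_g}=\mathbb R^d$ defines the field $z_\beta=\sum_kK_g(\cdot,g_k)\beta(k)$. We use only that

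$$Z:\beta\mapsto(z_\beta(x_s))_{s\in\Lambda}$$

is a linear map. The deformed template seen on the grid is

$$F(\alpha,\beta)=\big(I_\alpha(x_s-z_\beta(x_s))\big)_{s\in\Lambda}\in\mathbb R^N .$$

The map $F$ is locally Lipschitz, and there is a constant $\kappa$ such that

$$|F(\alpha,\beta)-F(\alpha',\beta)|\le\kappa|\alpha-\alpha'|\quad\text{for all }\alpha,\alpha',\beta. \tag{1}$$

### 2.3. Parameters and likelihood

Fix $R>0$ and let

$$\Theta^R=\{\theta=(\alpha,\sigma^2,\Gamma)\ :\ |\alpha|\le R,\ \sigma^2>0,\ \Gamma\text{ a symmetric positive semidefinite }d\times d\text{ matrix}\}.$$

Under $\theta$, an image is $F(\alpha,\beta)$ with $\beta\sim\mathcal N(0,\Gamma)$, plus independent white Gaussian noise of variance $\sigma^2$. If $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, its density is

$$q(y|\theta)=(2\pi\sigma^2)^{-N/2}\int\exp\Big(-\frac{|y-F(\alpha,\Gamma^{1/2}\xi)|^2}{2\sigma^2}\Big)\gamma(d\xi). \tag{2}$$

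By dominated convergence $q$ is jointly continuous in $(y,\theta)$. Clearly

$$0<q(y|\theta)\le(2\pi\sigma^2)^{-N/2}. \tag{3}$$

### 2.4. The Bayesian model

The prior is normal in $\alpha$ and inverse-Wishart in $\sigma^2$ and $\Gamma$. Up to a constant its density is

$$\nu(\theta)=e^{-\frac12(\alpha-\mu_p)^t\Gamma_p^{-1}(\alpha-\mu_p)}\left(\frac{e^{-\sigma_0^2/(2\sigma^2)}}{\sigma}\right)^{a_p}\left(\frac{e^{-\operatorname{tr}(\Gamma^{-1}\Gamma_g^0)/2}}{\sqrt{\det\Gamma}}\right)^{a_g},$$

with $\nu(\theta)=0$ for singular $\Gamma$. Here $a_p,a_g,\sigma_0>0$ and $\Gamma_p,\Gamma_g^0$ are positive definite.

A linear change of coordinates in $\beta$ lets us assume $\Gamma_g^0=\mathrm{Id}$. It acts on $\Theta^R$ as a homeomorphism and changes $\nu$ only by a constant factor. The last factor of $\nu$ is then $\prod_jh(\lambda_j)^{a_g}$, where the $\lambda_j$ are the eigenvalues of $\Gamma$ and $h(t)=t^{-1/2}e^{-1/(2t)}$ tends to $0$ at $0$ and at $\infty$. Hence $\nu$ is continuous and bounded on $\Theta^R$, and positive on a dense subset.

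## 3. Estimation

Given images $y_1,\dots,y_n$, a MAP estimator $\hat\theta_n^R$ is any maximizer over $\Theta^R$ of

$$\nu(\theta)\prod_{i=1}^nq(y_i|\theta). \tag{4}$$

**Theorem 1** (Existence of the MAP estimator). *The function (4) attains its maximum on $\Theta^R$.*

*Proof.* It is continuous, nonnegative and not identically zero. By (3) it is at most $\nu(\theta)(2\pi\sigma^2)^{-nN/2}$, which tends to $0$ as $\sigma+\sigma^{-1}+\|\Gamma\|\to\infty$. □

### 3.1. Consistency

Let the observations be i.i.d. with law $P$. For a probability measure $Q$ on $\mathbb R^N$ put

$$L(\theta,Q)=\int\log q(y|\theta)\,Q(dy),$$

which is well defined in $[-\infty,\infty)$ by (3). Set

$$v(R)=\sup_{\theta\in\Theta^R}L(\theta,P),\qquad\Theta_*^R=\{\theta\in\Theta^R:L(\theta,P)=v(R)\}.$$

**Theorem 2** (Consistency on bounded prototypes). *Suppose that $d<N$, that $P$ has a Lebesgue density and a finite second moment, and that $|I_b(x)|\to\infty$ as $|x|\to\infty$. Then $\Theta_*^R\ne\emptyset$. Moreover, for any choice of MAP estimators and any metric $\delta$ inducing the topology of $\Theta^R$,*

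$$\delta(\hat\theta_n^R,\Theta_*^R)\to0\quad\text{almost surely.}$$

*Proof.* Given in Appendix A. □

Theorem 3 of [1] assumes $d<N$, a bounded density with exponentially decaying tails, and $|I_b(x)|>a|x|+b$ with $a>0$. These hypotheses imply ours. It concludes that $\Theta_*^R\neq\emptyset$ and that $P(\delta(\hat\theta_n^R,\Theta_*^R)\ge\epsilon)\to0$ for every $\epsilon>0$, the estimators being measurable as usual. It is therefore contained in Theorem 2.

## 4. Discussion

The density of $P$ and the inequality $d<N$ are used at one point only, to show that the mean squared distance from the data to $F(\alpha,\mathbb R^d)$ is positive. Both can be replaced by the condition

$$P\big(F(\alpha,\mathbb R^d)\big)<1\quad\text{for all }|\alpha|\le R,$$

which says that no single template reproduces almost all images without noise.

The proof also covers two cases allowed by the statement in [1] but not treated in its proof. First, all best fitting covariances may be singular, so that the prior vanishes on $\Theta_*^R$. For this reason we compare the estimator with near-maximizers. Second, $Z$ may fail to be injective. The likelihood then leaves part of $\Gamma$ undetermined, and that part is fixed by the prior.

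## Appendix A. Proof of the consistency theorem

Besides elementary integration theory and the strong law of large numbers, we use two textbook facts about probability measures on $\mathbb R^N$.

* (Varadarajan; [4, Theorem 11.4.1].) The empirical measures of an i.i.d. sequence with law $P$ converge weakly to $P$ almost surely.
* (Skorokhod; [4, Theorem 11.7.2].) If $Q_n\to P$ weakly, then on some probability space there are random vectors $Y_n\sim Q_n$ and $Y\sim P$ with $Y_n\to Y$ almost surely.

The hypotheses of Theorem 2 are in force throughout this appendix.

**Lemma 1.** *The function $L(\cdot,P)$ is finite and continuous on $\Theta^R$. In particular $v(R)>-\infty$.*

*Proof.* Let $\theta$ range over a compact set. There is a constant $C$ with $|F(\alpha,\Gamma^{1/2}\xi)|\le C$ for all $|\xi|\le1$. Restricting the integral (2) to this ball gives

$$q(y|\theta)\ge\gamma(|\xi|\le1)\,(2\pi\sigma^2)^{-N/2}e^{-(|y|+C)^2/(2\sigma^2)}.$$

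With (3) this gives $|\log q(y|\theta)|\le C'(1+|y|^2)$ on the compact set, and dominated convergence applies. □

**Lemma 2.** *Suppose that $Z$ is injective. Let $Q_n\to P$ weakly, and let $\theta_n=(\alpha_n,\sigma_n^2,\Gamma_n)\in\Theta^R$ satisfy*

$$\liminf_{n\to\infty}L(\theta_n,Q_n)\ge v(R). \tag{5}$$

*Then some subsequence of $(\theta_n)$ converges to a point of $\Theta_*^R$.*

*Proof.* Since $Z$ is injective, $\max_s|z_\beta(x_s)|\to\infty$ as $|\beta|\to\infty$. The growth of $I_b$ and (1) then give

$$\inf_{|\alpha|\le R}|F(\alpha,\beta)|\to\infty\quad\text{as }|\beta|\to\infty. \tag{6}$$

Take $Y_n\sim Q_n$ and $Y\sim P$ with $Y_n\to Y$ almost surely, so that $L(\theta_n,Q_n)=E\log q(Y_n|\theta_n)$. The hypotheses pass to subsequences, which we extract without changing notation. To begin with, we may assume $\alpha_n\to\alpha$.

*The noise variance.* The set $M=F(\alpha,\mathbb R^d)$ is closed, by (6) and the continuity of $F$. It has Lebesgue measure zero because $F$ is locally Lipschitz and $d<N$: a unit cube of $\mathbb R^d$ splits into $m^d$ cubes whose images each have volume $O(m^{-N})$. Hence $D=\operatorname{dist}(Y,M)>0$ almost surely.

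Put $D_n=\inf_\beta|Y_n-F(\alpha_n,\beta)|$. By (1),

$$|D_n-D|\le|Y_n-Y|+\kappa|\alpha_n-\alpha|\to0\quad\text{almost surely.}$$

By Fatou's lemma there is $c>0$ with $ED_n^2\ge c$ for all large $n$. At $(Y_n,\theta_n)$ the integrand in (2) is at most $e^{-D_n^2/(2\sigma_n^2)}$, so for these $n$

$$L(\theta_n,Q_n)\le-\frac N2\log(2\pi\sigma_n^2)-\frac{c}{2\sigma_n^2}.$$

The right side tends to $-\infty$ along any subsequence on which $\sigma_n\to0$ or $\sigma_n\to\infty$. By (5) and Lemma 1 there is no such subsequence, so we may assume $\sigma_n\to\sigma\in(0,\infty)$.

By (3), the variables $\log q(Y_n|\theta_n)$ are now bounded above by a constant. So (5) and Fatou's lemma give, along this or any further subsequence,

$$-\infty<v(R)\le E\Big[\limsup_{n\to\infty}\log q(Y_n|\theta_n)\Big]. \tag{7}$$

*The covariance.* Suppose that $(\Gamma_n)$ is unbounded. Along a subsequence, $t_n=\|\Gamma_n^{1/2}\|\to\infty$ and $\Gamma_n^{1/2}/t_n\to A\ne0$. Then $|\Gamma_n^{1/2}\xi|\to\infty$ for every $\xi\notin\ker A$, hence for $\gamma$-almost every $\xi$. By (6) and dominated convergence in (2), $q(Y_n|\theta_n)\to0$ almost surely. This contradicts (7).

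We may thus assume $\Gamma_n\to\Gamma$, so that $\theta_n\to\theta=(\alpha,\sigma^2,\Gamma)\in\Theta^R$. Since $q$ is jointly continuous, (7) reads $v(R)\le L(\theta,P)$. Hence $\theta\in\Theta_*^R$. □

*Proof of Theorem 2.* Suppose first, as the proof in [1] does, that $Z$ is injective. By Lemma 1 and the density of $\{\nu>0\}$, we can choose $\theta^k\in\Theta^R$ with $\nu(\theta^k)>0$ and $L(\theta^k,P)\to v(R)$. Lemma 2, applied to this sequence with all measures equal to $P$, shows that $\Theta_*^R\ne\emptyset$.

Let $P_n$ be the empirical measure of $y_1,\dots,y_n$. Almost surely, $P_n\to P$ weakly and, by the strong law, $L(\theta^k,P_n)\to L(\theta^k,P)$ for every $k$. Fix a sequence of observations with these properties, so that $P_n$ and $\hat\theta_n^R$ are no longer random. Since $\hat\theta_n^R$ maximizes (4),

$$L(\hat\theta_n^R,P_n)\ge L(\theta^k,P_n)+\frac1n\log\frac{\nu(\theta^k)}{\sup\nu}.$$

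Letting $n\to\infty$ and then $k\to\infty$ gives $\liminf_nL(\hat\theta_n^R,P_n)\ge v(R)$. By Lemma 2,

$$\text{every subsequence of }(\hat\theta_n^R)\text{ has a further subsequence with a limit in }\Theta_*^R. \tag{8}$$

This implies $\delta(\hat\theta_n^R,\Theta_*^R)\to0$ for every compatible metric, and settles the injective case.

If $Z$ is not injective, choose orthonormal coordinates $\beta=(u,w)$ in which $\ker Z=\{u=0\}$. The likelihood depends on $\Gamma$ only through the covariance $\Gamma_{11}$ of $u$. The case just proved applies to the reduced model with hidden variable $u$ and a prior of the same form. (If $Z=0$, this model simply has no covariance parameter.)

The last factor of $\nu$ is $e^{-a_g\psi(\Gamma)/2}$, where $\psi(\Gamma)=\operatorname{tr}\Gamma^{-1}+\log\det\Gamma$. For invertible $\Gamma$, put $B=\Gamma_{21}\Gamma_{11}^{-1}$ and $S=\Gamma_{22}-B\Gamma_{12}$. Block inversion gives

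$$\psi(\Gamma)=\psi(\Gamma_{11})+\psi(S)+\operatorname{tr}(B^tS^{-1}B).$$

Since $t^{-1}+\log t$ is minimal only at $t=1$, the unique minimizer for given $\Gamma_{11}$ is $B=0$, $S=\mathrm{Id}$. Every MAP estimator is therefore the image of a MAP estimator of the reduced model under

$$(\alpha,\sigma^2,\Gamma_{11})\mapsto\big(\alpha,\sigma^2,\operatorname{diag}(\Gamma_{11},\mathrm{Id})\big).$$

This map is continuous and sends the maximizers of $L(\cdot,P)$ in the reduced model into $\Theta_*^R$. So $\Theta_*^R\ne\emptyset$ and (8) carry over to the full model. □

## Appendix B. A continuous baseline is not enough

The statement of Theorem 3 in [1] mentions no regularity for $I_b$. The following example has a continuous baseline and meets all the hypotheses listed there, yet $\Theta_*^R=\emptyset$. A condition such as that of section 2.1 must therefore be understood.

Take $k_g=1$, a radial Gaussian kernel $K_g$, and three pixels equidistant from $g_1$ with distinct ordinates. Then $d=2$, $N=3$ and $z_\beta(x_s)=\rho\beta$ for a constant $\rho>0$.

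Let $f:[0,1]\to[0,1]^3$ be Peano's curve [10, 11]. It is continuous, runs from $0$ to $\mathbf 1=(1,1,1)$, and carries Lebesgue measure to Lebesgue measure. Extend it by $f(t+1)=f(t)+\mathbf 1$ for $t\ge0$ and by $f(-t)=f(t)$. On the three horizontal lines through the pixels set

$$I_b(x_s-(t,0))=f_s(t),\qquad s=1,2,3.$$

On these lines $I_b(x)-|x|$ is bounded and continuous. By Tietze's theorem $I_b$ extends to the plane with the same property, so it grows linearly.

Let $P$ be the law of $f(T)$, where $T$ has the standard normal density $\phi$. Then $P$ has a density $p$ which lies between $2\phi(k+1)$ and $2\phi(k)$ on the cube $C_k=k\mathbf 1+[0,1]^3$, for $k\ge0$, and vanishes off these cubes. Thus $p$ is bounded with Gaussian tails, and $H=\int p\log p$ is finite. For every $\theta$, Jensen's inequality and the positivity of $q$ give

$$L(\theta,P)-H\le\log\int_{\{p>0\}}q(y|\theta)\,dy<0.$$

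Now take $\theta_\sigma=(0,\sigma^2,\operatorname{diag}(\rho^{-2},0))$. The density $q(\cdot|\theta_\sigma)$ is the convolution of $p$ with $\mathcal N(0,\sigma^2\mathrm{Id})$, so it tends to $p$ almost everywhere as $\sigma\to0$. For $\sigma\le1$ it lies between $c\,\phi(k+1)$ and $2\phi(0)$ on $C_k$, with an absolute constant $c>0$. Dominated convergence gives $L(\theta_\sigma,P)\to H$. Hence $v(R)=H$, and this supremum is not attained.
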